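# Complexity Analysis of Evidence Estimation: from Mass Teleportation to a Sharp Threshold for Annealing with Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed importance sampling estimates a normalizing constant efficiently when its interpolating curve has small Wasserstein action. The action can be exponentially large when mass moves between separated modes, and in the worst case two modes defeat every algorithm. We show that this obstruction disappears for Bayesian evidence when the data come from the model. First, for every model and every choice of Markov kernels, we determine the number $N$ of particles that annealing with resampling needs. As a function of $\log N$, its error is the tail probability of one random variable, the *lag*, up to a shift logarithmic in the number $n$ of stages. Up to that shift, no properly weighted particle method that reads the data in order does better. Second, suppose that each observation carries bounded information, and that each intermediate posterior on $\mathbb R^d$ is $\beta$-smooth and consists of $k$ pieces with Poincaré constant $C$ plus a small arbitrary remainder. Then $O(kn^2(1+\beta Cd)/\varepsilon^2)$ queries give relative error $\varepsilon$, whatever the weights, positions and histories of the pieces. The linear dependence on $k$ is optimal up to logarithms. Finally, a randomized geometric interpolation extends these guarantees to a single Gaussian observation.

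## 1 Introduction

The evidence $Z=\int p(y\mid x)\,\pi_0(\mathrm dx)$ of a Bayesian model is the normalizing constant of its posterior. It is usually computed by annealing: particles follow a curve of distributions from the prior to the posterior and accumulate importance weights, as in the Jarzynski equality [21] and annealed importance sampling (AIS) [27].

Guo, Tao and Chen [16] bounded the complexity of AIS by the Wasserstein action of this curve, with no isoperimetric assumption. They also showed that the action of the geometric interpolation is exponential for a mixture of two Gaussians, because mass must be *teleported* between the modes. The Ornstein–Uhlenbeck curve has small action but intractable scores, so they were left with a trade-off between tractability and good geometry. In the worst case no curve resolves it: two modes of different widths can force exponentially many queries [9].

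This leaves two questions. What quantity is both necessary and sufficient for annealing to succeed? And is teleportation a real obstacle in Bayesian inference?

We answer both for annealing with resampling, also called sequential Monte Carlo (SMC) [6, 8]. The starting point is that, when the data come from the model, the posterior is a martingale in the number of observations. A region of weight $w$ later becomes dominant with probability $O(w)$. Mass still teleports, but rarely to a place that a moderate population has missed.

**Contributions.**

**1.** In Sec. 3 we characterize the error of SMC by the tail of the lag (Thms. 1 and 2). For data from the model, the two bounds match for every instance, and the lower bound covers all properly weighted online particle methods. This also gives the exact exponent in the curse of dimensionality of particle filters for product models.

**2.** In Sec. 4 we prove a polynomial oracle complexity for multimodal posteriors that depends on the *number* of modes and not on their weights (Thms. 3 and 4). Modes may be born, split, merge and die, and the action may be arbitrarily large.

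**3.** In Sec. 5 we apply this to one Gaussian observation through a curve with closed-form scores. We show that the randomization of the curve, the typicality of the data and the factor $k$ are each needed.

**Related Works.** Four lines of work are relevant.

**I. Annealing without isoperimetry.** The action was introduced for sampling in [15] and for normalizing constants in [16]. He et al. [18] developed discrete and weak versions; they handle changing mode weights when the target weights are supplied in advance. Agarwal et al. [2] analyze Langevin AIS for multimodal Gibbs measures at low temperature.

**II. Sample size of particle methods.** Chatterjee and Diaconis [5] found the sample size of importance sampling, and Thm. 2 is a sequential counterpart of their result. The martingale decomposition and the asymptotic variance of SMC are classical [7]. Finite-sample upper bounds appear in [4, 12, 25]. Those of Golowich et al. [12] use divergences between the same marginals as ours, and the upper bound in Thm. 1 is of that kind. Analyses of weight collapse in filters [1, 3] concern one update. We know of no earlier matching bounds for arbitrary models and horizons.

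**III. Multimodal targets.** Guarantees for tempering and SMC [9, 24, 26, 28, 30] deteriorate with the smallest weight, or weight ratio, of a mode along the curve. Closest to Thm. 3 is Lee and Santana-Gijzen [24], whose mixture decomposition we also use. The smallest weight in a posterior is often exponentially small, since wrong modes decay. Thm. 3 replaces its inverse by $k$ and allows an arbitrary remainder. The results of [19, 23] avoid small weights by starting from samples of the target.

**IV. Data drawn from the model.** Alternating MCMC with simulated data underlies the tests of Geweke [10] and bidirectional Monte Carlo [14]. Xun, Gupta and Price [31] anneal the measurement noise under log-concavity assumptions. Two of our arguments have relatives in other fields. Haitner et al. [17] invert a function one output bit at a time by re-randomizing a preimage. Jacobs and Berlekamp [20] bound the cost of sequential decoding by a list-size argument.

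**Notations and Definitions.** We write $\mu(f)=\int f\,\mathrm d\mu$ and $Y_{<t}=Y_{1:t-1}$. A potential is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A measure $\nu$ satisfies $C$-PI if $\operatorname{Var}_\nu f\le C\,\nu(\|\nabla f\|^2)$ for all bounded smooth Lipschitz $f$. The letter $\zeta$ denotes a standard Gaussian vector. All spaces are standard Borel, and all objects depend measurably on the data.

## 2 Preliminaries and Problem Setting

A *curve* consists of an initial law $\mu_1$, positive functions $\ell_1,\dots,\ell_n$ and Markov kernels $F_1,\dots,F_{n-1}$. Assuming the integrals are finite, set

$$
\rho_t=\frac{\ell_t}{\mu_t(\ell_t)},\qquad \pi_t=\rho_t\mu_t,\qquad \mu_{t+1}=\pi_tF_t,\qquad Z_t=\prod_{s\le t}\mu_s(\ell_s),\qquad Z=Z_n .
$$

If each $F_t$ leaves $\pi_t$ invariant, we write $\pi_0=\mu_1$. Then $\pi_t\propto\pi_0\ell_1\cdots\ell_t$, and $Z_t$ is its normalizing constant whatever the kernels are.

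**Example 1.** [*Geometric interpolation.*] Take $\ell_t=p(y\mid\cdot)^{\theta_t-\theta_{t-1}}$ with $0=\theta_0<\dots<\theta_n=1$, and invariant kernels.

**Example 2.** [*Bayesian evidence.*] Take $\ell_t=p(y_t\mid\cdot\,,y_{<t})$ and invariant kernels. Then $\pi_t$ is the posterior after $t$ observations.

**Example 3.** [*State-space models.*] Let $F_t$ be the signal dynamics and $\ell_t$ the observation density. Then $\pi_t$ is the filter and $Z$ is the likelihood.

> **Aim:** Bound the cost of an estimator $\widehat Z$ such that
> $$\Pr\big(|\widehat Z/Z-1|\le\varepsilon\big)\ge 3/4, \tag{1}$$
> where the probability is over the data and the algorithm.

We study the standard algorithm [6, 11, 13].

**Algorithm 1 (annealing with resampling).** Set $\widehat\mu_1=\mu_1$ and $\widehat Z_0=1$. For $t=1,\dots,n$:

1. Draw $\xi_t^1,\dots,\xi_t^N$ independently from $\widehat\mu_t$.
2. Set $\widehat Z_t=\widehat Z_{t-1}\,N^{-1}\sum_i\ell_t(\xi_t^i)$ and $\widehat\pi_t\propto\sum_i\ell_t(\xi_t^i)\delta_{\xi_t^i}$.
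3. If $t<n$, set $\widehat\mu_{t+1}=\widehat\pi_tF_t$. Thus each new particle selects a parent and moves by $F_t$.

Return $\widehat Z=\widehat Z_n$ and the ancestral line $\widehat X_{1:n}$ of one particle drawn from $\widehat\pi_n$.

Write $R_t=\widehat Z_t/Z_t$. For a fixed curve the error is

$$\operatorname{err}_N=\tfrac12\,\mathbb E|R_n-1|\in[0,1],$$

and $\overline{\operatorname{err}}_N$ is its average over the data. The following assumption covers Examples 2 and 3.

**Assumption 1 (data from the model).** Each $\ell_t(x)=p(y_t\mid x,y_{<t})$ is a probability density in $y_t$, the law $\mu_1$ does not depend on the data, and $F_t$ depends on the data only through $y_{1:t}$. The data $Y_{1:n}$ have density $Z$.

In Example 2 this says that a parameter is drawn from the prior and generates the data.

**Remark 1.** Under Assumption 1, $(R_t)$ is a martingale (Lem. 5), so Doob's inequality gives

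$$\Pr\Big(\max_t|R_t-1|>\varepsilon\Big)\le 2\,\overline{\operatorname{err}}_N/\varepsilon. \tag{2}$$

Hence $\overline{\operatorname{err}}_N\le\varepsilon/8$ implies (1), simultaneously for all stages. If the true data density is only bounded by $bZ$, the average error grows by a factor of at most $b$.

## 3 Analysis of Annealing with Resampling

Consider the path measure

$$\mathbb P^\gets(\mathrm dx_{1:n})=\mu_1(\mathrm dx_1)\prod_{t\le n}\rho_t(x_t)\prod_{t<n}F_t(x_t,\mathrm dx_{t+1}).$$

For invariant kernels this is the backward path measure of AIS: it starts from the target and anneals towards the prior. Its marginal at stage $t$ is $g_t\mu_t$, where

$$g_n=\rho_n,\qquad g_t=\rho_t\,F_tg_{t+1}. \tag{3}$$

**Definition 1.** The *lag* of a path is $\Lambda(x_{1:n})=\max_t\log g_t(x_t)$.

The lag measures how far the backward process falls behind the curve; we borrow the word from [29]. Without resampling, the number of trajectories needed is exponential in the work dissipated along the whole backward path [5, 22]. With resampling, only the lag matters.

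> **Theorem 1 (any curve).** For all $N\ge1$ and $s\in\mathbb R$,
> $$\operatorname{TV}\big(\operatorname{Law}(\widehat X_{1:n}),\mathbb P^\gets\big)\le\operatorname{err}_N\le\mathbb P^\gets(\Lambda>\log N-s)+\sqrt{2n\mathrm e^{-s}}.$$
> Conversely,
> $$\mathbb P^\gets(\Lambda>\log N+s)\le\operatorname{err}_N+\Pr\big(\min_tR_t<\tfrac12\big)+2n\mathrm e^{-s}.$$

**Sketch of Proof.** Stop counting a lineage once its lag exceeds $\log N-s$. The conditional mean of what remains of the estimator is a martingale. Until it exceeds $2$, each increment has expected variance at most $2\mathrm e^{-s}$. See App. B for this and the other proofs of this section. ∎

Small action implies small lag. Indeed, if a path measure $\mathbb Q$ has marginals $\mu_t$, then $\mu_t(g_t)=1$ and Markov's inequality give

$$\mathbb P^\gets(\Lambda>u)\le\operatorname{TV}(\mathbb Q,\mathbb P^\gets)+n\mathrm e^{-u}.$$

The analysis in [16] constructs such a $\mathbb Q$ close to $\mathbb P^\gets$ whenever the Langevin time is large compared with the action and the grid is fine.

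For a fixed curve the backward process is out of equilibrium, so its lag is hard to evaluate. Averaging over the data removes this difficulty. Let $\mathbb P$ be the law of the process

$$X_1\sim\mu_1,\qquad Y_t\sim p(\cdot\mid X_t,Y_{<t}),\qquad X_{t+1}\sim F_t(X_t,\cdot),$$

in which the parameter moves between observations.

**Lemma 1.** Under Assumption 1:

(a) Under $\mathbb P$, the data have density $Z$, and the law of $X_{1:n}$ given the data is $\mathbb P^\gets$.

(b) Given $Y_{1:t}$, we have $X_t\sim\pi_t$ and $X_{t+1}\sim F_t(X_t,\cdot)$.

(c) For every $x$, $\ \mathbb E[g_t(x)\mid Y_{1:t}]=\rho_t(x)$ and $\mathbb E[g_t(x)\mid Y_{<t}]=\mathbb E[\rho_t(x)\mid Y_{<t}]=1$.

Thus, in Example 2, the backward process is in equilibrium on average over the future data, however slowly the kernels mix.

An *online method of width $N$* chooses a set $S_t$ of at most $N$ states using only $Y_{<t}$ and private randomness. At the end it outputs a path $\widehat X\in S_1\times\dots\times S_n$. Its computation is unrestricted. It is *properly weighted* if it also outputs $\widehat Z\ge0$ such that, given the data,

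$$\mathbb E[\widehat Zf(\widehat X)]=Z\,\mathbb P^\gets(f)\quad\text{for all }f\ge0.$$

This class contains AIS and SMC with any unbiased online resampling rule, adaptive or not.

> **Theorem 2 (sharp threshold).** Under Assumption 1, for all $N\ge1$ and $s\ge0$,
> $$\mathbb P(\Lambda>\log N+s)-n\mathrm e^{-s}\ \le\ \overline{\operatorname{err}}_N\ \le\ \mathbb P(\Lambda>\log N-s)+\sqrt{2n\mathrm e^{-s}}.$$
> The lower bound holds for every properly weighted online method of width $N$. For an arbitrary online method of width $N$, it holds for $\mathbb E\operatorname{TV}(\operatorname{Law}(\widehat X\mid Y),\mathbb P^\gets)$.

With $s=\log(2n/\delta^2)$ both corrections are at most $\delta$. So the quantiles of $\Lambda$ determine the required population up to polynomial factors, and no online resampling rule gains more than such a factor. When the lag concentrates, there is a cutoff.

**Corollary 1.** Take $d$ independent copies of a fixed model, with product kernels. Suppose that

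$$\Sigma:=\max_t I(X_t;Y_{t:n}\mid Y_{<t})<\infty,$$

where the mutual information is computed under $\mathbb P$ for one copy. Let $N=\lceil\mathrm e^{\alpha d}\rceil$ and $d\to\infty$. If $\alpha>\Sigma$, then $\overline{\operatorname{err}}_N\to0$. If $0\le\alpha<\Sigma$, the error of every properly weighted online method tends to $1$.

The exponent involves *all* future observations. For instance, let $X_{t+1}=X_t+\sqrt q\,\zeta_t$ and $Y_t=X_t+\zeta'_t$ in each coordinate, started at the stationary prediction variance $v$, which solves $v^2=q(1+v)$. One update needs $(1+v)^{d/2}$ particles to exponential order, and this base tends to $1$ as $q\to0$. A long run needs $(2+v)^{d/2}$ particles however small $q$ is (App. B).

The error can also be measured by simulation. The next result is an $L^1$ form of the bidirectional test [14].

**Proposition 1.** Let Algorithm 1 generate its own data, $Y_t\sim N^{-1}\sum_ip(\cdot\mid\xi_t^i,Y_{<t})$, and call its output $\widehat Z^*$. Run it again independently on those data to obtain $\widehat Z$. Then

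$$\overline{\operatorname{err}}_N\le\mathbb E\big(1-\widehat Z/\widehat Z^*\big)_+\le2\,\overline{\operatorname{err}}_N.$$

The statistic lies in $[0,1]$, so $N$ can be tuned by doubling, with no knowledge of the lag.

## 4 Analysis of Multimodal Posteriors

We now work in Example 2 under Assumption 1. By Lem. 1(b), $(X_t,X_{t+1})$ is a stationary pair for $F_t$. The lag is therefore controlled by how much a chain *at equilibrium* remembers of its starting point.

**Proposition 2.** Suppose $F_t(x,\cdot)\ll\pi_t$, and let $j_t=\log\frac{\mathrm dF_t(X_t,\cdot)}{\mathrm d\pi_t}(X_{t+1})$. Let $S\ge0$ and $\delta\in(0,1)$. If $\mathbb P(\rho_t(X_t)>B)\le\delta/n$ and $\mathbb P(j_t>S)\le\delta/n$ for all $t$, then $N\ge2n^2B\mathrm e^S/\delta^3$ gives $\overline{\operatorname{err}}_N\le4\delta$.

Here $\log B$ bounds the information in one observation. In words, suppose one can turn a posterior sample into another that shares only logarithmically many nats with it. Then one can sample from scratch and compute the evidence with polynomial overhead.

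If a chain mixes inside $k$ modes, it should remember about $\log k$ nats. We now prove a sharper version of this statement under a local spectral gap.

**Assumption 2 (local mixing).** For each $t<n$, $F_t=P_t^T$, where $P_t$ is $\pi_t$-reversible and positive semidefinite. There are weights $w_{t,i}\ge0$ and probability measures $\nu_{t,i}$, $1\le i\le k$, depending on $Y_{1:t}$, such that

$$\sum_iw_{t,i}\nu_{t,i}\le\pi_t,\qquad \gamma\sum_iw_{t,i}\operatorname{Var}_{\nu_{t,i}}f\le\langle f,(I-P_t)f\rangle_{\pi_t}\quad\text{for all bounded }f. \tag{4}$$

The algorithm does not know the pieces. They may overlap, and the pieces at different stages need not be related. The remainder $\pi_t-\sum_iw_{t,i}\nu_{t,i}$ is arbitrary and may contain any number of modes.

> **Theorem 3.** Under Assumptions 1 and 2, let $B\ge1$, $T\ge B/\gamma$ and
> $$\delta=\sum_{t<n}\mathbb E\Big[1-\sum_iw_{t,i}\Big]+\sum_{t\le n}\mathbb P\big(\rho_t(X_t)>B\big).$$
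> Then
> $$\overline{\operatorname{err}}_N\le2\sqrt{nBk/N}+2\delta.$$

**Sketch of Proof.** Let $f=F_tg_{t+1}$. Local mixing makes $f$ nearly constant on each piece, so its second moment is about $\sum_iw_i\nu_i(f)^2$. For fixed data this can be as large as $1/\min_iw_i$. However, $w_i\nu_i(f)\le1$ always, and $\nu_i(f)$ has mean $1$ over the future data by Lem. 1(c). Each piece therefore contributes at most $1$ on average, regardless of its weight. See App. C. ∎

To obtain an oracle complexity on $\mathbb R^d$, let $V_t=-\log\pi_0-\sum_{s\le t}\log\ell_s$. A query returns $V_t(x)$ and $\nabla V_t(x)$. We take $P_t$ to be the proximal sampler [32, 33] with step size $h$: draw $U=x+\sqrt h\,\zeta$, and then draw the new state from the density proportional to $\exp(-V_t-\|\cdot-U\|^2/(2h))$.

> **Theorem 4.** Under Assumption 1, let $\varepsilon\le1/2$, $B\ge1$ and $\eta=\varepsilon/(240n)$. Suppose that for each $t$:
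>
> (i) $\mathbb P(\rho_t(X_t)>B)\le\eta$;
>
> (ii) with probability at least $1-\eta$ over $Y_{1:t}$, $V_t$ is $\beta$-smooth and $\pi_t\ge\sum_{i\le k}w_i\nu_i$, where $\sum_iw_i\ge1-\eta$ and every $\nu_i$ satisfies $C$-PI.
>
> Run Algorithm 1 with $N=\lceil6400nBk/\varepsilon^2\rceil$, $h=1/(2\beta d)$ and $T=\lceil B(1+2\beta Cd)\rceil$. With probability at least $3/4$, it estimates all of $Z_1,\dots,Z_n$ within relative error $\varepsilon$, using $N$ prior samples and
> $$O\!\left(\frac{k\,n^2B^2\,(1+\beta Cd)}{\varepsilon^2}\right)$$
> queries. The law of $\widehat X_n$ is within expected TV distance $\varepsilon$ of the posterior.

Read in reverse, Thm. 4 says what a hard Bayesian problem must look like. If $n$, $B$ and $\beta$ are polynomial and the prior can be sampled, then hardness requires some intermediate posterior to shatter into super-polynomially many locally mixing pieces. Competition between a few phases is never enough.

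**Remark 2.** Condition (ii) holds when the non-convexity is low-dimensional at each stage. Suppose $\nabla^2V_t\succeq\alpha I-\beta\Pi_t$, where $\Pi_t$ is an orthogonal projection of rank $r$ that may be unknown and may change with $t$. Suppose also that $\Pi_tx$ lies in a ball of radius $D$ with posterior probability $1-\eta$. Cut the ball into $k\le(1+2D\sqrt\beta)^r$ Voronoi cells of radius $\beta^{-1/2}$. Over the cell centered at $z$, $V_t$ is within $1/2$ of the $\alpha$-strongly convex function $V_t+\frac\beta2\|\Pi_tx-z\|^2$. So $C=\sqrt{\mathrm e}/\alpha$ by the Holley–Stroock principle [34].

## 5 Evidence Estimation via a Randomized Interpolation

**Failure of the Geometric Interpolation.** Thm. 4 is not a consequence of resampling alone. Consider the well-specified model

$$x\sim\tfrac12\mathcal N(0,I_d)+\tfrac12\mathcal N(0,4I_d),\qquad y=x+\zeta. \tag{5}$$

**Proposition 3.** Run Algorithm 1 on the geometric interpolation for (5), with any schedule that contains a point of $[0.1,0.2]$. Use $T\ge1$ proximal steps of size $h\le1$ per stage. There is a universal $c>0$ such that, with probability $\frac12-o(1)$ over $y$,

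$$\Pr\big(\min_tR_t\ge\tfrac12\big)=O\big(nNT\mathrm e^{-cd}\big).$$

Tempering suppresses the correct mode exponentially before restoring it. The proofs for this section are in App. D.

**A Curve with Closed-Form Scores.** Let $y=G(x)+\sigma\zeta$, as in inverse problems and latent variable models with Gaussian decoders. Draw fresh $\zeta_1,\dots,\zeta_n$ with average $\bar\zeta$, and split the observation into

$$Y_t=y+\sigma\sqrt n\,(\zeta_t-\bar\zeta).$$

This is the usual Brownian bridge construction. Given $x$, the $Y_t$ are independent $\mathcal N(G(x),n\sigma^2I)$ vectors whose average is $y$. With $\bar Y_t=t^{-1}\sum_{s\le t}Y_s$,

$$\pi_t(x)\propto\pi_0(x)\exp\Big(-\frac tn\cdot\frac{\|\bar Y_t-G(x)\|^2}{2\sigma^2}\Big). \tag{6}$$

This is the geometric interpolation with a perturbed observation. It ends at the posterior and satisfies Assumption 1. Its normalizing constant is the evidence of $y$ times an explicit Gaussian factor.

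**Lemma 2.** Let $p\ge1$. Suppose that $\|G-G_0\|$ has $L^{2p}(\pi_0)$ norm at most $r\sigma$, for some vector $G_0$. If $n\ge64pr^2$, then $\mathbb P(\rho_t(X_t)>\mathrm e)\le\mathrm e^{-p}$ for all $t$.

So condition (i) holds with $B=\mathrm e$ once $n$ exceeds the signal-to-noise ratio $r^2$ by a logarithmic factor. The scores of (6) cost no more than those of the geometric interpolation, and the action plays no role in its complexity.

**Corollary 2.** Let $\pi_0$ be a mixture of $k$ unknown $\alpha$-strongly log-concave laws with arbitrary weights, and let its potential be $\beta_0$-smooth. Let $G(x)=Ax$ and $\beta=\beta_0+\|A\|^2/\sigma^2$. Choose $n,p$ as in Lem. 2 with $\mathrm e^{-p}\le\varepsilon/(240n)$. Then $O(kn^2(1+\beta d/\alpha)/\varepsilon^2)$ queries and prior samples achieve (1).

For model (5) this is $\widetilde O(d^4/\varepsilon^2)$, with accuracy at every stage. The same algorithm needs exponential time to achieve that on the unperturbed curve.

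**Lower Bounds for All Algorithms.** Part (a) below adapts the hidden-mode construction of [9].

**Proposition 4.** Let $\varepsilon=1/10$.

(a) *Typical data are needed.* Any algorithm using $\mathrm e^{o(d)}$ queries and prior samples fails with probability greater than $1/4$ on some model and some fixed data string. Along this string, (i) and (ii) hold surely and without remainder, with $k=2$, $B,C=O(1)$ and $n,\beta=\operatorname{poly}(d)$.

(b) *The factor $k$ is needed.* There are models satisfying the hypotheses of Thm. 4, with $d=1$, $B,C=O(1)$ and $n,\beta=O(\log k)$, such that any algorithm achieving (1) on all of them needs $\Omega(k/\log k)$ queries.

## 6 Conclusion, Limitations, and Future Directions

The lag determines the cost of annealing with resampling. For data drawn from the model it is controlled by equilibrium quantities, and multimodality costs only the number of modes.

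Three limitations remain. The guarantees average over the data, so they tolerate only bounded misspecification; Prop. 4(a) shows that some such restriction is unavoidable. The instance-wise lower bound does not cover methods that look ahead in the data or return to earlier stages, for which we have only Prop. 4(b). We do not claim that the dependence of Thm. 4 on $n$ and $d$ is optimal. Natural next steps are to bound $k$ for specific nonlinear models and to find the order of revealing the data that minimizes the lag.

## A Preliminaries

We use three standard facts [34, 16].

- An $\alpha$-strongly log-concave law on a convex set satisfies $\alpha^{-1}$-PI.
- Perturbing the potential by a function of oscillation $b$ multiplies the Poincaré constant by at most $\mathrm e^b$.
- If $V$ is $\beta$-smooth and $\pi\propto\mathrm e^{-V}$, then $\pi(\|\nabla V\|^2)\le\beta d$.

In Lems. 3 and 4 the curve is fixed, and $\mathcal F_t$ is generated by the first $t$ generations of particles and their ancestry. The first part of Lem. 3 is the classical unbiasedness property [7].

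**Lemma 3.** We have $\mathbb E[R_{t-1}\widehat\mu_t]=\mu_t$ and $\mathbb E[R_t\widehat\pi_t]=\pi_t$, and Algorithm 1 is properly weighted. For any properly weighted pair, with $R=\widehat Z/Z$,

$$\operatorname{TV}(\operatorname{Law}(\widehat X),\mathbb P^\gets)\le\mathbb E(R-1)_+=\mathbb E(1-R)_+=\tfrac12\mathbb E|R-1|.$$

*Proof.* By definition, $R_t\widehat\pi_t(f)=R_{t-1}N^{-1}\sum_i(\rho_tf)(\xi_t^i)$. Its conditional mean given $\mathcal F_{t-1}$ is $R_{t-1}\widehat\mu_t(\rho_tf)$. Together with $\widehat\mu_{t+1}=\widehat\pi_tF_t$, this proves both identities by induction. The same argument, with ancestral lines as states, gives proper weighting.

For any set $E$ of paths,

$$\mathbb P^\gets(E)=\mathbb E[R\,1_E(\widehat X)]\le\Pr(\widehat X\in E)+\mathbb E(R-1)_+ .$$

The equalities in the statement follow from $\mathbb ER=1$. ∎

**Lemma 4.** Given functions $c_t$ with values in $[0,1]$, define

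$$\tilde g_n=c_n\rho_n,\qquad \tilde g_t=c_t\rho_tF_t\tilde g_{t+1},$$

so that $0\le\tilde g_t\le c_tg_t$. Let $A_t^i$ be the product over $s<t$ of $c_s$ evaluated at the stage-$s$ ancestor of $\xi_t^i$. Put

$$\widetilde M_0=\mu_1(\tilde g_1)=\mathbb E_{\mathbb P^\gets}\prod_tc_t(X_t),\qquad \widetilde M_t=\frac{R_{t-1}}N\sum_iA_t^i\,\tilde g_t(\xi_t^i).$$

Then $(\widetilde M_t)$ is a nonnegative $(\mathcal F_t)$-martingale, $\widetilde M_n\le R_n$, and

$$\operatorname{Var}(\widetilde M_t\mid\mathcal F_{t-1})\le\frac{R_{t-1}}N\min\Big\{\|\tilde g_t\|_\infty\widetilde M_{t-1},\ R_{t-1}\widehat\mu_t(\tilde g_t^2)\Big\}. \tag{7}$$

*Proof.* Clearly $\mathbb E\widetilde M_1=\widetilde M_0$. A particle of generation $t+1$ selects parent $i$ with probability $R_{t-1}\rho_t(\xi_t^i)/(NR_t)$. Hence

$$\mathbb E[\widetilde M_{t+1}\mid\mathcal F_t]=\frac{R_{t-1}}N\sum_iA_t^i\,(c_t\rho_tF_t\tilde g_{t+1})(\xi_t^i)=\widetilde M_t .$$

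The bound $\widetilde M_n\le R_n$ follows from $A_n^i\tilde g_n\le\rho_n$.

Given $\mathcal F_{t-1}$, the summands of $\widetilde M_t$ are i.i.d. The conditional variance is therefore at most $N^{-1}R_{t-1}^2\,\mathbb E[(A_t^1\tilde g_t(\xi_t^1))^2\mid\mathcal F_{t-1}]$. Bounding one factor of the square by $\|\tilde g_t\|_\infty$ gives the first term in (7). Using $A_t^1\le1$ gives the second. ∎

We write $M_t$ for $\widetilde M_t$ when all $c_t=1$. Then $M_0=1$, and $M_t\ge\widetilde M_t$ for every choice of the $c_t$.

**Proof of Lemma 1.** Under $\mathbb P$, the law of $(X_{1:t},Y_{1:t})$ is

$$\mu_1(\mathrm dx_1)\prod_{s\le t}\ell_s(x_s)\,\mathrm dy_s\prod_{s<t}F_s(x_s,\mathrm dx_{s+1}).$$

Integrating out $x_{1:t-1}$ leaves $Z_t\,\pi_t(\mathrm dx_t)\,\mathrm dy_{1:t}$. This proves (b), and the case $t=n$ gives (a).

Given $Y_{<t}$, the observation $Y_t$ has density $\mu_t(\ell_t)$. So $\mathbb E[\rho_t(x)\mid Y_{<t}]=\int\ell_t(x)\,\mathrm dy_t=1$. Since $\rho_t$ and $F_t$ depend only on $Y_{1:t}$, part (c) follows from (3) by backward induction. ∎

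**Lemma 5.** Under Assumption 1, let $\mathcal G_t$ be generated by $Y_{1:t}$ and the first $t$ generations. Then $(R_t)$ is a $(\mathcal G_t)$-martingale, and $\mathbb E[M_t\mid\mathcal G_t]=R_t$.

*Proof.* Given $Y_{<t}$, the first $t$ generations are independent of $Y_{t:n}$. Apply Lem. 1(c) to

$$R_t=\frac{R_{t-1}}N\sum_i\rho_t(\xi_t^i)\qquad\text{and}\qquad M_t=\frac{R_{t-1}}N\sum_ig_t(\xi_t^i).\qquad∎$$

## B Proofs for Sec. 3

### B.1 Proof of Theorem 1

The TV bound is Lem. 3. For the upper bound, let $L=N\mathrm e^{-s}$ and apply Lem. 4 with $c_t=1\{g_t\le L\}$. Then $\tilde g_t\le L$ and $1-\widetilde M_0=\mathbb P^\gets(\Lambda>\log L)$.

Let $\tau$ be the first $t$ with $\widetilde M_t>2$, or $n$ if there is none. On $\{\tau\ge t\}$ we have $\widetilde M_{t-1}\le2$. By (7) and $\mathbb ER_{t-1}=1$,

$$\mathbb E(\widetilde M_\tau-\widetilde M_0)^2\le2nL/N.$$

Next, $(\widetilde M_0-\widetilde M_n)_+\le|\widetilde M_\tau-\widetilde M_0|$. This is clear if $\tau=n$. Otherwise the left side is at most $1$ and the right side is at least $1$. Since $R_n\ge\widetilde M_n$,

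$$\operatorname{err}_N=\mathbb E(1-R_n)_+\le1-\widetilde M_0+\mathbb E|\widetilde M_\tau-\widetilde M_0|\le\mathbb P^\gets(\Lambda>\log L)+\sqrt{2nL/N}.$$

For the converse, let $E_t=\{g_t>N\mathrm e^s\}$. Markov's inequality gives $\mu_t(E_t)\le\mathrm e^{-s}/N$. By Lem. 3,

$$\Pr\big(R_{t-1}\ge\tfrac12\text{ and some }\xi_t^i\in E_t\big)\le2N\,\mathbb E[R_{t-1}\widehat\mu_t(E_t)]\le2\mathrm e^{-s}.$$

Thus $\Pr(\Lambda(\widehat X)>\log N+s)\le\Pr(\min_tR_t<\frac12)+2n\mathrm e^{-s}$. The TV bound transfers this estimate to $\mathbb P^\gets$. ∎

### B.2 Proof of Theorem 2

The upper bound is Thm. 1 averaged over the data, using Lem. 1(a).

For an online method, $S_t$ is independent of $Y_{t:n}$ given $Y_{<t}$. Lem. 1(c) therefore gives

$$\mathbb E\,g_t(\widehat X_t)\le\mathbb E\sum_{x\in S_t}g_t(x)\le N.$$

By Markov's inequality and a union bound, $\Pr(\Lambda(\widehat X)>\log N+s)\le n\mathrm e^{-s}$. Testing on this event for each data set and averaging,

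$$\mathbb E\operatorname{TV}(\operatorname{Law}(\widehat X\mid Y),\mathbb P^\gets)\ge\mathbb P(\Lambda>\log N+s)-n\mathrm e^{-s}.$$

For a properly weighted method, Lem. 3 bounds the left side by the average error. ∎

### B.3 Proof of Corollary 1

By Lem. 1, $g_t\mu_t$ is the law of $X_t$ given $Y_{1:n}$, and $\mu_t$ is its law given $Y_{<t}$. So for one copy, $\mathbb E\log g_t(X_t)=I(X_t;Y_{t:n}\mid Y_{<t})$. For $d$ copies, $\log g_t(X_t)$ is a sum of $d$ i.i.d. integrable variables. As $n$ is fixed, $\Lambda/d\to\Sigma$ in probability. Apply Thm. 2 with $s=\sqrt d$. ∎

In the random walk example, $\mu_t$ has variance $v$, and $g_t$ is a Gaussian function of $x$ with precision $J_t$. By (3),

$$J_n=1,\qquad J_t=1+\frac{J_{t+1}}{1+qJ_{t+1}}.$$

The mutual information at stage $t$ is $\frac12\log(1+vJ_t)$. As $n-t$ grows, $J_t$ increases to the fixed point $v/q$. Hence $\Sigma=\frac12\log(1+v)$ for $n=1$, and $\Sigma\to\frac12\log(1+v^2/q)=\frac12\log(2+v)$ as $n\to\infty$.

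### B.4 Proof of Proposition 1

In the first run, $Y_t$ has conditional density $N^{-1}\sum_i\ell_t(\xi_t^i)$, whereas under Assumption 1 it has density $\mu_t(\ell_t)$. So the joint law of the data and this run has density $R^*=\widehat Z^*/Z$ with respect to the ordinary experiment. Consequently

$$\mathbb E(1-\widehat Z/\widehat Z^*)_+=\mathbb E(R'-R)_+=\tfrac12\mathbb E|R'-R|,$$

where $R,R'$ come from two ordinary runs that are independent given the data. Since $\mathbb E[R'\mid Y]=1$, Jensen's inequality gives $\mathbb E|R'-R|\ge\mathbb E|R-1|$. The triangle inequality gives $\mathbb E|R'-R|\le2\,\mathbb E|R-1|$. ∎

## C Proofs for Sec. 4

### C.1 Proof of Proposition 2

Under $\mathbb P^\gets$, the pair $(X_t,X_{t+1})$ has law $\pi_t(\mathrm dx)F_t(x,\mathrm dx')g_{t+1}(x')$. Therefore

$$\mathbb E\big[F_tg_{t+1}(X_t)\,\mathrm e^{-j_t}\mid Y\big]\le\pi_t(F_tg_{t+1})\,\pi_t(g_{t+1})=1.$$

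Outside an event of probability $\delta$, we thus have $F_tg_{t+1}(X_t)\le\mathrm e^{j_t}n/\delta$ for all $t<n$. By (3) and the hypotheses, $\mathbb P(\Lambda>\log L)\le3\delta$ for $L=B\mathrm e^Sn/\delta$. Apply Thm. 2 with $\mathrm e^{-s}=L/N$, for which $\sqrt{2nL/N}\le\delta$. ∎

### C.2 Proof of Theorem 3

For $t<n$, let $a_t\in[0,1]$ be the density of $\sum_iw_{t,i}\nu_{t,i}$ with respect to $\pi_t$, and let $a_n=1$. Apply Lem. 4, for each data set, with $c_t=a_t1\{\rho_t\le B\}$. By Lem. 1(a) and (b),

$$\mathbb E(1-\widetilde M_0)\le\sum_t\mathbb E\big[1-c_t(X_t)\big]\le\delta. \tag{8}$$

**Step 1: second moments.** Let $\chi_t=\mathbb E\,\mu_t(\tilde g_t^2)$. We show that $\chi_t\le2Bk$.

First, $\chi_n\le B$. For $t<n$, put $f=F_t\tilde g_{t+1}$, which is bounded, and drop $t$ from the weights and pieces. Since $\rho_t\mu_t=\pi_t$,

$$\mu_t(\tilde g_t^2)=\pi_t(c_t^2\rho_tf^2)\le B\,\pi_t(a_tf^2)=B\sum_iw_i\nu_i(f)^2+B\sum_iw_i\operatorname{Var}_{\nu_i}f. \tag{9}$$

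For the first sum, $w_i\nu_i(f)\le\pi_t(f)=\mu_{t+1}(\tilde g_{t+1})\le1$. Also $\nu_iF_t$ depends only on $Y_{1:t}$, so Lem. 1(c) gives $\mathbb E[\nu_i(f)\mid Y_{1:t}]\le1$. Hence

$$\mathbb E\sum_iw_i\nu_i(f)^2\le\sum_i\mathbb E\,\nu_i(f)\le k.$$

For the second sum, use (4), the identity $\mu_{t+1}=\pi_t$, and the bound $\lambda^{2T}(1-\lambda)\le1/(2T)$ on $[0,1]$:

$$\sum_iw_i\operatorname{Var}_{\nu_i}f\le\frac1\gamma\big\langle\tilde g_{t+1},P_t^{2T}(I-P_t)\tilde g_{t+1}\big\rangle_{\pi_t}\le\frac{\mu_{t+1}(\tilde g_{t+1}^2)}{2\gamma T}.$$

As $T\ge B/\gamma$, (9) yields $\chi_t\le Bk+\chi_{t+1}/2$. The claim follows by backward induction.

**Step 2: stopping.** Let $\tau$ be the first $t$ with $R_t>2$, or $n$ if there is none. It is a stopping time for $(\mathcal F_t)$ when the data are fixed, and also for $(\mathcal G_t)$. On $\{\tau\ge t\}$ we have $R_{t-1}\le2$. So (7) and Lem. 3 give

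$$\mathbb E(\widetilde M_\tau-\widetilde M_0)^2\le\frac2N\sum_t\mathbb E\big[R_{t-1}\widehat\mu_t(\tilde g_t^2)\big]=\frac2N\sum_t\chi_t\le\frac{4nBk}N.$$

The variable $M_\tau-\widetilde M_\tau$ is nonnegative. By optional stopping and (8), its mean is at most $\delta$. Therefore

$$\mathbb E|M_\tau-1|\le2\sqrt{nBk/N}+2\delta.$$

By Lem. 5 and Jensen's inequality on each event $\{\tau=t\}\in\mathcal G_t$, we have $\mathbb E|R_\tau-1|\le\mathbb E|M_\tau-1|$. Finally, $(1-R_n)_+\le|R_\tau-1|$, because $R_\tau>2$ whenever $\tau<n$. Taking expectations completes the proof. ∎

### C.3 Proof of Theorem 4

**Step 1: local mixing.** We recall the spectral gap of the proximal sampler [33]. Let $X\sim\nu$ satisfy $C$-PI, and let $U=X+\sqrt h\,\zeta$. For bounded $\varphi$, put $H(x)=\mathbb E\varphi(x+\sqrt h\,\zeta)$. Gaussian integration by parts and the Cauchy–Schwarz inequality give $h\|\nabla H(x)\|^2\le\operatorname{Var}(\varphi(U)\mid X=x)$. By the law of total variance,

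$$\operatorname{Var}\varphi(U)\ge(1+h/C)\operatorname{Var}H(X).$$

So conditional expectation given $X$ has squared norm at most $1-\gamma$ on centered functions of $U$, where

$$\gamma=\frac h{C+h}=\frac1{1+2\beta Cd}.$$

Its adjoint has the same norm, which means $\mathbb E\operatorname{Var}(f(X)\mid U)\ge\gamma\operatorname{Var}_\nu f$.

Now let $X\sim\pi_t$, and let $J$ label its piece, with $J=0$ for the remainder. The proximal kernel is reversible and positive semidefinite, and

$$\langle f,(I-P_t)f\rangle_{\pi_t}=\mathbb E\operatorname{Var}(f(X)\mid U)\ge\mathbb E\operatorname{Var}(f(X)\mid U,J)\ge\gamma\sum_{i\ge1}w_i\operatorname{Var}_{\nu_i}f.$$

This is (4). On data for which (ii) fails, take all $w_i=0$.

**Step 2: accuracy.** Thm. 3 applies with $\delta\le3n\eta=\varepsilon/80$. With exact kernels it gives $\overline{\operatorname{err}}_N\le\varepsilon/20$. By (2), every $R_t$ lies within $\varepsilon$ of $1$ with probability at least $9/10$.

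**Step 3: exact implementation.** Suppose $V_t$ is $\beta$-smooth. The function $W=V_t+\|\cdot-U\|^2/(2h)$ is $m$-strongly convex and $(m+2\beta)$-smooth, where $m=\beta(2d-1)\ge\beta d$. Its condition number is at most $3$. Gradient descent from $U$ therefore finds $z$ with $\|\nabla W(z)\|^2\le\beta d^2$ in

$$O\Big(1+\log_+\frac{\|\nabla V_t(U)\|^2}{\beta d^2}\Big)$$

steps. Put $Q(x)=W(z)+\langle\nabla W(z),x-z\rangle+\frac m2\|x-z\|^2$, so that $Q\le W\le Q+\beta\|\cdot-z\|^2$. Rejection sampling from the Gaussian proportional to $\mathrm e^{-Q}$ is exact. By Jensen's inequality it accepts with probability at least

$$\exp\Big(-\beta\Big[\frac dm+\frac{\|\nabla W(z)\|^2}{m^2}\Big]\Big)\ge\mathrm e^{-2}.$$

At stationarity, $\mathbb E\|\nabla V_t(U)\|^2\le2\beta d+2\beta^2hd\le3\beta d$. Hence $T$ steps started from $\pi_t$ take $O(T)$ queries in expectation.

By Lem. 3, $\mathbb E[1\{R_t\ge\frac12\}\widehat\pi_t]\le2\pi_t$. So the expected cost of stage $t$, restricted to the event that $V_t$ is smooth and $R_t\ge\frac12$, is $O(NT)$. By Markov's inequality, the sum of these restricted costs is $O(nNT)$ except with probability $1/10$.

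Some $V_t$ fails to be smooth with probability at most $n\eta\le1/480$, and we count this as failure. The three failure probabilities add up to less than $1/4$. By Lem. 3, the expected TV error of the sample is at most $\varepsilon/20+n\eta\le\varepsilon$. ∎

## D Proofs for Sec. 5

### D.1 Proof of Proposition 3

With probability $\frac12-o(1)$, $a:=\|y\|^2/d\in[4.9,5.1]$. Fix such a $y$. The tempered posterior at $\theta$ is a mixture of two Gaussians labeled by $v\in\{1,4\}$. They have covariances $\frac v{1+\theta v}I$ and weights proportional to $\mathrm e^{-df_v(\theta)/2}$, where

$$f_v(\theta)=\log(1+\theta v)+\frac{a\theta}{1+\theta v}.$$

The inequality $\log(1+u)\ge u/(1+u)$ gives

$$f_4(\theta)-f_1(\theta)\ge\frac{3\theta}{1+4\theta}\Big(1-\frac{a\theta}{1+\theta}\Big)\ge0.03\qquad\text{for }\theta\in[0.1,0.2].$$

On the other hand, $f_1(1)-f_4(1)=0.3a-\log2.5>0.5$. So label $4$ has weight $\mathrm e^{-\Omega(d)}$ at some stage $t_0<n$, and label $1$ has weight $\mathrm e^{-\Omega(d)}$ at stage $n$.

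Attach labels to the particles, letting each proximal step redraw $(v,x)$ jointly given $U$. This leaves the algorithm unchanged and preserves the labeled targets. Given the label, $U$ is an isotropic Gaussian, and the two variances have ratio at least $1.15$. At stationarity, a step changes the label with probability $2\,\mathbb E[q(U)(1-q(U))]$, where $q(U)=\Pr(v=1\mid U)$. This is at most the Hellinger affinity of the two Gaussians, which is $\mathrm e^{-\Omega(d)}$.

Let $E$ be the event that all parents selected at stage $t_0$ have label $1$ and no label changes afterwards. Since $\mathbb E[1\{R_t\ge\frac12\}\widehat\pi_t]\le2\pi_t$, a union bound gives

$$\Pr\big(E^c,\ \min_tR_t\ge\tfrac12\big)=O(nNT\mathrm e^{-cd}).$$

On $E$ all final particles have label $1$. By Lem. 3, $\mathbb E[R_n1_E]\le\pi_n(v=1)\le\mathrm e^{-cd}$, so $\Pr(E,\ R_n\ge\frac12)\le2\mathrm e^{-cd}$. ∎

### D.2 Proofs of Lemma 2 and Corollary 2

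Given $Y_{<t}$, let $X'\sim\pi_{t-1}$ be independent of $(X_t,Y_t)$. Both $X_t$ and $X'$ have marginal law $\pi_0$. Write

$$Y_t=G(X_t)+\sigma\sqrt n\,\zeta,\qquad \Delta=\frac{G(X_t)-G(X')}{\sigma\sqrt n}.$$

Then $\zeta$ is independent of $\Delta$, and $\|\Delta\|$ has $L^{2p}$ norm at most $2r/\sqrt n$. By Jensen's inequality,

$$\log\rho_t(X_t)\le\mathbb E_{X'}\log\frac{\ell_t(X_t)}{\ell_t(X')}=\mathbb E_{X'}\Big[\langle\zeta,\Delta\rangle+\tfrac12\|\Delta\|^2\Big].$$

The right side has $L^p$ norm at most $2r\sqrt{p/n}+2r^2/n\le\frac14+\frac1{32}<\mathrm e^{-1}$. Markov's inequality proves Lem. 2. ∎

For linear $G$, each $\pi_t$ in (6) is a mixture of $k$ laws that are $\alpha$-strongly log-concave, and $V_t$ is $\beta$-smooth. Thm. 4 applies with $B=\mathrm e$ and $C=1/\alpha$, which proves Cor. 2. ∎

In model (5), $r^2=O(d+p)$, so $n=\widetilde O(d)$, and $\alpha=1/4$. The Hessian of the prior potential has norm $O(1+q(1-q)\|x\|^2)$,where $q=\Pr(v=4\mid x)$ has log-odds $\frac38\|x\|^2-d\log2$. Hence $\beta=O(d)$, and the cost is $\widetilde O(d^4/\varepsilon^2)$.

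### D.3 Proof of Proposition 4

**(a)** Let $\pi_0=\mathcal N(0,I_d)$ and $n=c_0d$ for a large integer constant $c_0$. For a unit vector $u$, put

$$z(x)=1-\|x-4\sqrt d\,u\|^2/d.$$

Choose a $C^2$ function $\phi$ with $(z-1/n)_+\le\phi(z)\le z_+$, $|\phi'|=O(1)$ and $|\phi''|=O(n)$. Let the observations be binary, with $p(1\mid x)=\frac14\mathrm e^{\phi(z(x))}$. The null model has $p(1\mid x)=\frac14$. Take the all-ones data string.

Along this string, $\rho_t\le\mathrm e$ and $\beta=\operatorname{poly}(d)$. The unnormalized posterior $\pi_0\mathrm e^{t\phi(z)}$ equals $\pi_0+\pi_0\mathrm e^{tz}$ times a function with values in $[1/(2\mathrm e),1]$. Both summands are multiples of $1$-strongly log-concave Gaussians. So $k=2$ and $C\le2\mathrm e$.

Since $\pi_0(z\ge\frac12)\ge\mathrm e^{-O(d)}$, for large $c_0$ the evidence is at least twice that of the null model. For uniform $u$, any fixed $x$ has $z(x)>0$ with probability $\mathrm e^{-\Omega(d)}$, because this requires $\langle x,u\rangle\ge\frac{\sqrt{15}}4\|x\|$. An algorithm with $\mathrm e^{o(d)}$ queries therefore returns the same answer on both models with probability $1-o(1)$. It cannot be accurate on both with probability $3/4$.

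**(b)** Let $K$ be large, $n=\lceil50\log K\rceil$ and

$$\pi_0(x)\propto\exp\big(-\tfrac12\operatorname{dist}(x,[0,K])^2\big).$$

Fix a $C^2$ bump $b$ with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on an interval of length $0.9$. Draw independent uniform signs $s_{i,t}$. On the cell $[i,i+1]$, $0\le i<K$, set

$$p(y_t\mid x)=\tfrac12\big(1+\tfrac12y_ts_{i,t}\,b(x-i)\big),\qquad y_t\in\{\pm1\}.$$

Outside $[0,K]$, set $p(y_t\mid x)=\frac12$.

Then $\rho_t\le3$ and $\beta=O(n)$, and $|V_t'|=O(n)$ on $[0,K]$. The restrictions of $\pi_t$ to $Kn$ intervals of length $1/n$ and to the two tails all satisfy $O(1)$-PI. So the hypotheses of Thm. 4 hold with $k=Kn+2$.

With probability $0.9-o(1)$, the true parameter lies in the chosen interval of some cell $I$. Condition on this event. Then $I$ is uniform, and

$$A:=\#\{t:Y_t=s_{I,t}\}\sim\operatorname{Bin}(n,3/4).$$

Replace row $I$ of $s$ by fresh signs to obtain $s'$. The pair $(Y,s')$, the index $I$ and the count $A$ are mutually independent. An algorithm with at most $K/2$ queries, run on $(Y,s')$, visits cell $I$ with probability at most $1/2$. Otherwise it returns the same answer as on $(Y,s)$.

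Up to a known factor, $Z=\Phi(A)+W$, where

$$\Phi(a)=\int_0^1(1+b/2)^a(1-b/2)^{n-a}\,\mathrm dx.$$

The contribution $W$ from outside cell $I$ is a function of $(Y,s',I)$ with mean at most $K+3$.

The function $\Phi$ is log-convex, with $\Phi(n/2)\le1$ and $\Phi(0.7n)\ge0.9\,\mathrm e^{0.075n}$. For $a\ge0.7n$ and large $K$, it follows that

$$\Phi(a)\ge K^3,\qquad \Phi(a+1)\ge1.4\,\Phi(a).$$

With probability $1-o(1)$, we have $A\ge0.7n$ and $W\le K^2$. On this event the possible values of $Z$ are separated by factors of at least $1.3$. So the answer computed from $(Y,s')$ is within relative error $1/10$ for at most one value of $A$, and that value has probability $O(n^{-1/2})$.

The overall success probability is thus at most $0.1+0.5+o(1)<3/4$. Hence some choice of signs requires more than $K/2=\Omega(k/\log k)$ queries. ∎
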